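# Shift Past the Rank: Sharp Learning Rates for Shifted Successor Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubail, Stojanovic and Proutiere shift the successor measure to make it approximately low-rank. We ask what a shift does to a chain that is low-rank already, and find that it changes the exponent of the learning rate. Consider doubly stochastic chains on $n$ states with rank at most $d+1$ and bounded transition density. Suppose each row of the $k$-shifted successor measure is sampled $Z\le n$ times. Up to a logarithmic factor, the minimax error in the worst row is $Z^{-(1-d/k)_+/2}$. The proof rests on a backward inequality for powers of non-normal contractions, which shows that shifting makes singular vectors incoherent. The same inequality settles the authors' open problem on the spectral recoverability of non-normal chains. They expected that doubling the local mixing time would be enough. For chains that mix locally in one step, the worst-case shift is exactly $2d$ at rank $d+1$, and $(1+o(1))\log n/\log\log n$ with no rank assumption.

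## 1 Introduction

Low-rank models of the successor measure underlie much of reward-free and goal-conditioned reinforcement learning [2, 3]. To evaluate every reward from every state, such a model must be accurate in every row. Guarantees of this kind usually need two properties. The singular values must decay, and the singular vectors must be incoherent, meaning that they do not concentrate on a few states.

Dubail, Stojanovic and Proutiere [1] obtain the first property by discarding the first $k$ transitions. They combine both properties in one parameter, the spectral irrecoverability $\xi$. Their bound on $\xi$ from local mixing covers normal chains, whose singular vectors do not depend on the shift. For other chains the singular vectors move as $k$ grows. One can isolate this second effect by assuming the first:

*If a chain is already low-rank, does a shift still make its successor measure easier to learn, and by how much?*

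We answer this for a learner who samples the shifted successor measure directly, as in the contrastive scheme suggested in [1, Appendix H.5]. The contributions are as follows.

(a) We determine the minimax rate up to a logarithmic factor (Theorem 1). At rank $d+1$, shifts $k\le d$ require order $n^2$ samples for a small constant error. For $k>d$, accuracy $\varepsilon$ takes about $n\varepsilon^{-2k/(k-d)}$ samples when $n$ is large. We assume no singular gap, condition number or incoherence.

(b) We prove that a contraction $T$ in dimension $d$ satisfies $\|T^{k-1}f\|\le 2\|T^kf\|^{1-d/k}\|f\|^{d/k}$ for $k>d$, together with a dimension-free version (Theorem 2). This turns shift into incoherence (Theorem 3).

(c) We find the worst-case order of $\xi$ at every rank and shift (Theorem 4). We also find the shift that local mixing alone requires (Theorem 5). This answers the open problem of [1, Appendix G.2] and disproves the heuristic proposed there.

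## 2 Related Work

**Shifted successor measures.** The closest work is [1]. It proves $\xi(P^{2k})\le\|P^k\|_{2,\infty}^2$ for normal $P$, and an estimation bound from one-step transitions that depends on a singular gap. Azad et al. [4] lower the effective rank of the successor representation by repeating actions. We know of no earlier learning rate whose exponent depends on the ratio of rank to shift.

**Row-wise estimation of low-rank matrices.** Zhang and Wang [5] obtain minimax rates for the average row error of a low-rank chain. Bounds for the worst row or entry typically depend on incoherence or on the smallest retained singular value [6, 8]. For Q-functions, adaptive sampling can remove the incoherence assumption [7].

Our estimator combines known tools: singular value thresholding [11], projection on a subspace learned from independent data [12], and a median of means [13]. We analyze it through ridge leverage scores [9]. In kernel regression, a polynomial bound on these scores is a standard assumption, called the embedding property [10]. Here we derive such a bound from the dynamics, with the optimal exponent.

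**Logarithmic convexity.** For normal $T$, the sequence $\log\|T^if\|$ is convex. This is the idea behind classical backward uniqueness arguments [14], and it fails for general contractions. We use the convexity of a log-determinant instead. That convexity is a regularized Frobenius rank inequality, and a form of the submodularity of Gaussian cut capacities [15]. Its use to control powers and singular vectors appears to be new.

## 3 Preliminaries

### 3.1 Chains, norms and shifts

Fix a policy, and let $P$ be the resulting Markov chain on $n$ states or state-action pairs. Let $\nu$ be an invariant distribution with $\nu_{\min}=\min_x\nu(x)>0$. For $\gamma\in[0,1)$ and $k\ge1$, the normalized $k$-shifted successor measure is
$$K_k=(1-\gamma)P^k(I-\gamma P)^{-1}.$$
This is $(1-\gamma)M_{\pi,k}$ in the notation of [1]. Its row $x$ is the law of the chain started at $x$ and observed at time $k$ plus an independent geometric delay.

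Inner products, adjoints $\dagger$, SVDs and the norm $\|\cdot\|$ refer to $\ell^2(\nu)$. Since $\nu$ is invariant, $P$ is a contraction. We use the operator norms
$$\|K\|_{\infty,\infty}=\max_x\sum_y|K(x,y)|\ \le\ \|K\|_{2,\infty}=\max_x\Big(\sum_y\frac{K(x,y)^2}{\nu(y)}\Big)^{1/2}.$$
Let $\Pi$ be the matrix with every row equal to $\nu$. Local mixing at time $\tau$ means a bound $\|P^\tau\|_{2,\infty}^2\le\kappa$, which is what the type II Poincaré inequalities of [1] provide.

### 3.2 Leverage and spectral recoverability

Let $K=\sum_i\sigma_i\psi_i\phi_i^\dagger$ be an SVD. Its spectral irrecoverability [1] is $\xi(K)=\max_x\sum_i\sigma_i\psi_i(x)^2$. We resolve this quantity by scale.

**Definition 1 (Leverage).** For $t>0$, let
$$\ell_x(t)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+t^2}\,\psi_i(x)^2,\qquad \ell(t)=\max_x\ell_x(t).$$

**Lemma 1.**

(a) We have $\displaystyle \ell_x(t)=\sup_{f\ne0}\frac{(Kf)(x)^2}{\|Kf\|^2+t^2\|f\|^2}$.

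(b) We have $\xi(K)=\max_x\frac2\pi\int_0^\infty\ell_x(t)\,dt$. If $Kf\neq0$, then $\xi(K)\ge\|Kf\|_\infty^2/(\|Kf\|\,\|f\|)$.

(c) We have $\ell(t)\le1/\nu_{\min}$. The function $t^2\ell(t)$ is non-decreasing and at most $\|K\|_{2,\infty}^2$. At most $2\ell(t)$ singular values are $\ge t$.

(d) Suppose $c\|f\|\le\|Rf\|\le\|f\|$ for all $f$, where $c\ge0$. Then each leverage of $KR$ is at most that of $K$, and $c\,\xi(K)\le\xi(KR)\le\xi(K)$.

The proof is in Appendix A. By (d), $\xi(P^k)$ is non-increasing in $k$, the leverage of $K_k$ is at most that of $P^k$, and
$$\tfrac{1-\gamma}{1+\gamma}\,\xi(P^k)\le\xi(K_k)\le\xi(P^k).\tag{1}$$

## 4 Learning the Shifted Successor Measure from Its Own Samples

### 4.1 Main result

For $d\ge1$, let $\mathcal P_{n,d}$ be the set of doubly stochastic $n\times n$ matrices with rank at most $d+1$ and all entries at most $2/n$. We take $\nu$ uniform, so $\|P\|_{2,\infty}^2\le2$ on this class. For each state $x$, the learner observes $Z$ independent draws from $K_k(x,\cdot)$. Define
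$$\theta=\min\{1,d/k\},\qquad \Delta(z)=\min\Big\{z^{-(1-\theta)/2},\ \sqrt{n/z}\Big\}.$$

**Theorem 1.** There are a universal constant $C$, and constants $c,n_0>0$ depending only on $d,k,\gamma$, such that the following holds for all $n\ge n_0$ and $Z\ge1$.

(a) An estimator $\widetilde K$ that does not use $d$, $k$ or $\gamma$ satisfies, for every $P\in\mathcal P_{n,d}$, with probability at least $1-1/n$,
$$\|\widetilde K-K_k\|_{2,\infty}\le C\,\Delta(Z/\log n).$$

(b) For every estimator $\widetilde K$ there is $P\in\mathcal P_{n,d}$ such that, with probability at least $1/2$,
$$\|\widetilde K-K_k\|_{\infty,\infty}\ge c\,\Delta(Z),$$
and an error this large occurs in at least $cnZ^{-\theta}$ rows.

The estimator applies to any doubly stochastic matrix $K$. We describe it for two independent batches of $Z$ draws per row. Fix $\delta\in(0,1)$, and put $\iota=\log(4n/\delta)$ and $t=2\sqrt{\iota/Z}$.

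1. Form the empirical matrix $\widehat K$ of the first batch. Keep its right singular vectors $\hat\phi_1,\dots,\hat\phi_r$ with singular value at least $2t$.
2. For each $x$, split the second batch into $J=\lceil8\iota\rceil$ groups of $\lfloor Z/J\rfloor$ draws. Average $(\hat\phi_i(Y))_{i\le r}$ over the draws $Y$ in each group.
3. Let $\hat\mu_x$ be the group average that is the center of the smallest ball containing more than half of the averages. Output $\widetilde K(x,y)=\frac1n\sum_i\hat\mu_{x,i}\hat\phi_i(y)$.

**Proposition 1.** Let $K$ be doubly stochastic, with entries at most $\kappa/n$ and leverage $\ell$. If $Z\ge9\iota$, then with probability at least $1-\delta$,
$$\|\widetilde K-K\|_{2,\infty}\le22\,t\sqrt{\kappa\,\ell(t)}.$$

The upper bounds are proved in Appendix C and the lower bound in Appendix D.

### 4.2 Discussion

(a) *The exponent.* The term $\sqrt{n/Z}$ is the cost of learning each row separately. The other term is constant for $k\le d$ and equals $Z^{-1/4}$ at $k=2d$. It approaches $Z^{-1/2}$ as $k$ grows, but never reaches it. The dependence on $d$ comes from non-normality: for normal chains, Theorem 3 gives the upper bound with $\theta=1/k$ at any rank.

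(b) *Singular gaps.* Gap-dependent bounds give the rate $Z^{-1/2}$ with a constant that depends on the chain. Theorem 1 identifies the rate that holds uniformly. Since $t^2\ell(t)\le t\,\xi(K)/2$, Proposition 1 also gives the gap-free error $O(\sqrt{\kappa\,\xi(K)}\,(\iota/Z)^{1/4})$, with no rank assumption.

(c) *The role of the data.* The lower bound concerns samples at a single shift, and does not apply to the one-step data used in [1, Theorem 1]. In the hard instances, a feature that matters at a few states has almost vanished everywhere else. It is still visible one step earlier, which suggests learning the features at a shorter shift.

**Corollary 1.** Let $P\in\mathcal P_{n,d}$, $k\ge2$ and $Z\ge9\iota$. If the first batch is drawn from $K_{k-1}$ and the second from $K_k$, then $\|\widetilde K-K_k\|_{2,\infty}\le C\sqrt{d\iota/Z}$ with probability at least $1-\delta$.

## 5 How Incoherence Emerges: Convexity in the Shift

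Local mixing gives $|P^kf(x)|\le\sqrt\kappa\,\|P^{k-\tau}f\|$. By Lemma 1(a), bounding the leverage therefore means bounding $\|P^{k-\tau}f\|$ in terms of the smaller quantity $\|P^kf\|$.

### 5.1 A backward inequality for contractions

Let $T$ be a contraction on a finite-dimensional Hilbert space. For $t>0$ and $i\ge0$, set
$$L_i(t)=\log\det\big(I+t^{-2}(T^i)^\dagger T^i\big).$$

**Theorem 2.** The sequence $(L_i(t))_{i\ge0}$ is non-increasing and convex. For all integers $\tau\ge1$ and $0\le j\le k-\tau$, and all $f$,
$$\|T^{k-\tau}f\|^2+t^2\|f\|^2\le\exp\Big(\frac{\tau L_j(t)}{k-j}\Big)\big(\|T^kf\|^2+t^2\|f\|^2\big).\tag{2}$$

In dimension $d$, the choice $j=0$ makes the factor $(1+t^{-2})^{d\tau/k}$. Taking $\tau=1$ and $t=\|T^kf\|/\|f\|$, or $t\to0$ if $T^kf=0$, gives the inequality in the introduction. Theorems 2, 3 and 4(a) are proved in Appendix B.

### 5.2 Low-rank chains

**Theorem 3.** Suppose $\|P^\tau\|_{2,\infty}^2\le\kappa$ and $\operatorname{rank}P^\tau\le d+1$. For $k\ge\tau$, the leverage of $K_k$ satisfies
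$$\ell(t)\le\kappa\,(1+t^{-2})^{\theta},\qquad\theta=\min\{1,d\tau/k\}.$$
If $P$ is normal, the bound holds with $\theta=\tau/k$ and no rank assumption.

**Theorem 4.** (a) Under the two assumptions of Theorem 3,
$$\xi(K_k)\le4(d+1)\,\kappa\,\nu_{\min}^{-(1-1/(2\theta))_+}.$$
In particular, $\xi(K_k)\le4(d+1)\kappa$ for $k\ge2d\tau$.

(b) For fixed $d,k,\gamma$, as $n\to\infty$,
$$\sup_{P\in\mathcal P_{n,d}}\xi(K_k)\asymp\begin{cases}n^{1/2}&\text{if }k\le d,\\ n^{1-k/(2d)}&\text{if }d\le k\le2d,\\ 1&\text{if }k\ge2d.\end{cases}$$

Part (b) is proved in Appendix D. For example, there are rank-three chains with all entries between $3/(4n)$ and $5/(4n)$ and with $\xi(P^2)\ge c\sqrt n$. The inequality $\xi(P^2)\le\|P\|_{2,\infty}^2$ for normal chains thus fails by a factor of order $\sqrt n$, even when the chain mixes in constant time.

### 5.3 Locally mixing chains

We now drop the rank assumption. Let $m^*(n,\kappa)$ be the least $m$ such that $\xi(P^m)\le6\kappa$ for every doubly stochastic $P$ on at most $n$ states with $\|P\|_{2,\infty}^2\le\kappa$, where $\nu$ is uniform.

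**Theorem 5.** (a) Suppose $\|P^\tau\|_{2,\infty}^2\le\kappa$. For integers $1\le j<m$ and $k\ge m\tau$,
$$\xi(K_k)\le4\kappa+2\sqrt{\frac{\kappa}{\nu_{\min}}}\,\Big(\frac{6\kappa}{m-j}\Big)^{j/2}.$$

(b) Let $4\le\kappa\le n/600$ and $\Lambda=\log(n/\kappa)$. Up to universal constants,
$$m^*(n,\kappa)\asymp\kappa+\frac{\Lambda}{\log(2+\Lambda/\kappa)}.$$
For fixed $\kappa\ge4$, we have $m^*(n,\kappa)=(1+o(1))\log n/\log\log n$.

The proof is in Appendix E. By (a), the local mixing estimates of [1] do yield spectral recoverability for non-normal chains. By (b), no constant multiple of the local mixing time is enough.

## 6 Limitations and Future Work

**Constants.** The lower bounds in Theorems 1 and 4 identify exponents for fixed $d,k,\gamma$. Their constants decay at least exponentially in $k$. Theorem 5 is uniform in its parameters. All our lower bounds have $\tau=1$, and we do not claim that the exponent $d\tau/k$ is optimal for $\tau>1$.

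**Sampling.** The estimation results use independent draws, a uniform invariant distribution and a fixed policy. The upper bounds of Section 5 allow any invariant distribution of full support. We leave open whether adaptive sampling of rows improves the rate.

## 7 Conclusion

Besides lowering the rank of a successor measure, a shift limits how much its singular vectors can concentrate. For low-rank chains, the ratio $d/k$ governs this effect and determines both the minimax learning rate and the growth of spectral irrecoverability. Learning with a near-linear number of samples becomes possible at shift $d+1$, and irrecoverability becomes bounded at shift $2d$.

## Appendix A: Leverage (Proof of Lemma 1)

(a) For $f=\sum_if_i\phi_i$, the quotient is
$$\frac{\big(\sum_i\sigma_if_i\psi_i(x)\big)^2}{\sum_i(\sigma_i^2+t^2)f_i^2}.$$
Its supremum is $\ell_x(t)$ by Cauchy–Schwarz.

(b) The identity follows from $\int_0^\infty\sigma^2(\sigma^2+t^2)^{-1}dt=\pi\sigma/2$. For the lower bound, integrate the quotient in (a) for a fixed $f$.

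(c) Use $\sum_i\psi_i(x)^2=1/\nu(x)$ and $\max_x\sum_i\sigma_i^2\psi_i(x)^2=\|K\|_{2,\infty}^2$, and note that $t^2\sigma^2/(\sigma^2+t^2)$ increases to $\sigma^2$. The last claim follows from
$$\sum_i\frac{\sigma_i^2}{\sigma_i^2+t^2}=\sum_x\nu(x)\ell_x(t)\le\ell(t).$$

(d) Substituting $g=Rf$ in (a) gives $\ell_x^{KR}(t)\le\ell_x^K(t)$. If $c>0$, then $R$ is onto, and the same substitution gives $\ell_x^{KR}(t)\ge\ell_x^K(t/c)$. Integrate both inequalities. ∎

## Appendix B: The Backward Inequality and Its Consequences

### B.1 Proof of Theorem 2

We drop $t$ from the notation. For $W\succeq0$, define
$$\Psi(W)=\log\det(I+W)-\log\det(I+TWT^\dagger).$$
We claim that $\Psi$ is non-decreasing in the positive semidefinite order. If $T$ is invertible, the second log-determinant equals $\log\det((T^\dagger T)^{-1}+W)$ plus a constant. The gradient of $\Psi$ is then
$$(I+W)^{-1}-\big((T^\dagger T)^{-1}+W\big)^{-1},$$
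which is positive semidefinite because $(T^\dagger T)^{-1}\succeq I$. Invertible contractions are dense among contractions, so the claim holds for every $T$.

Let $W_i=t^{-2}T^i(T^i)^\dagger$. Then $\Psi(W_i)=L_i-L_{i+1}$. Since $TT^\dagger\preceq I$, we have $0\preceq W_{i+1}\preceq W_i$. The decrements $L_i-L_{i+1}$ are therefore non-negative and non-increasing. This proves the first statement, and gives
$$L_{k-\tau}-L_k\le\frac{\tau}{k-j}(L_j-L_k)\le\frac{\tau L_j}{k-j}.$$

Now let $S_i=I+t^{-2}(T^i)^\dagger T^i$. Since $\|T^kf\|\le\|T^{k-\tau}f\|$ for all $f$, we have $S_{k-\tau}\succeq S_k$. So every eigenvalue of $S_k^{-1/2}S_{k-\tau}S_k^{-1/2}$ is at least $1$. The largest is then at most their product, which is $e^{L_{k-\tau}-L_k}$. Hence $S_{k-\tau}\preceq e^{\tau L_j/(k-j)}S_k$, which is (2). ∎

### B.2 Proof of Theorem 3

By Lemma 1(d) it suffices to treat $P^k$. If $\theta=1$, Lemma 1(c) gives $\ell(t)\le\kappa/t^2$. So assume $\theta=d\tau/k$.

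Let $N=P-\Pi$. This is a contraction with $N\Pi=\Pi N=0$. For $i\ge1$, the SVD of $P^i=\Pi+N^i$ is that of $N^i$ together with the term $\mathbf 1\mathbf 1^\dagger$. Consequently
$$\operatorname{rank}N^\tau\le d,\qquad\|N^\tau\|_{2,\infty}^2\le\kappa-1,\qquad\ell_x^{P^k}(t)\le1+\ell_x^{N^k}(t).$$

Let $Q$ be the orthogonal projection on $V=(\ker N^\tau)^\perp$, which has dimension at most $d$. Let $T$ be the restriction of $QN$ to $V$, a contraction. Since $N$ preserves $\ker N^\tau$, we have $QN=QNQ$, and so $QN^i=T^iQ$. Using $N^\tau=N^\tau Q$ and then (2) with $j=0$,
$$\begin{aligned}(N^kf)(x)^2&\le(\kappa-1)\|T^{k-\tau}Qf\|^2\\&\le(\kappa-1)(1+t^{-2})^\theta\big(\|T^kQf\|^2+t^2\|Qf\|^2\big)\\&\le(\kappa-1)(1+t^{-2})^\theta\big(\|N^kf\|^2+t^2\|f\|^2\big).\end{aligned}$$
Lemma 1(a) gives the result.

If $P$ is normal, then $\|P^if\|^2=\sum_a|\lambda_a|^{2i}|f_a|^2$ in a complex orthonormal eigenbasis. Apply (2) in dimension one to each $|\lambda_a|$ and sum. This gives (2) for $P$ with factor $(1+t^{-2})^{\tau/k}$. We conclude from $(P^kf)(x)^2\le\kappa\|P^{k-\tau}f\|^2$. ∎

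### B.3 Proof of Theorem 4(a)

The matrix $K_k$ has at most $d+1$ non-zero singular values, all at most $1$. Each satisfies $\sigma_i\psi_i(x)^2\le2\sigma_i\ell(\sigma_i)$. By Theorem 3 and Lemma 1(c),
$$\xi(K_k)\le2(d+1)\sup_{0<t\le1}\min\{t/\nu_{\min},\ 2\kappa t^{1-2\theta}\}.$$
If $\theta\le1/2$, the supremum is at most $2\kappa$. Otherwise, use the first term for $t\le\nu_{\min}^{1/(2\theta)}$ and the second for larger $t$. Both are at most $2\kappa\nu_{\min}^{1/(2\theta)-1}$. ∎

## Appendix C: Analysis of the Estimator

### C.1 Proof of Proposition 1

**The subspace.** For uniform $\nu$, the operator norm is the usual spectral norm. The matrix $\widehat K-K$ is a sum of independent centered matrices $X=Z^{-1}e_x(e_Y-K_x)^\top$, one for each draw $Y$ from the row $K_x$. They satisfy
$$\|X\|\le2/Z,\qquad\mathbb E XX^\top\preceq Z^{-2}e_xe_x^\top,\qquad\mathbb EX^\top X\preceq Z^{-2}\operatorname{diag}(K_x).$$
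Since $K$ is doubly stochastic, both variance sums are at most $I/Z$.

For summands of norm at most $b$ and variance sums of norm at most $v$, the matrix Bernstein inequality [16, Theorem 1.6] states that
$$\mathbb P\Big(\big\|\textstyle\sum X\big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
As $t\le1$, we get $\|\widehat K-K\|\le t$ except with probability $2ne^{-3Zt^2/10}\le\delta/2$. Condition on a first batch for which this holds.

Let $\widehat Q$ be the orthogonal projection on the span of the $\hat\phi_i$. By Weyl's inequality, $K$ has at least $r$ singular values $\ge t$, so $r\le2\ell(t)$. Also $\|K(I-\widehat Q)\|\le3t$. Lemma 1(a), applied to $(I-\widehat Q)f$, gives
$$\|K(I-\widehat Q)\|_{2,\infty}^2\le10\,t^2\ell(t).\tag{3}$$

**The coefficients.** For $Y\sim K_x$, the vector $(\hat\phi_i(Y))_i$ has mean $\mu_x=((K\hat\phi_i)(x))_i$. Its expected squared norm is at most $\kappa r$, because $K(x,y)\le\kappa/n$. Each group contains at least $Z/(18\iota)$ draws. By Markov's inequality, each group average lies within $s=t\sqrt{18\kappa r}$ of $\mu_x$ with probability at least $3/4$. Call such an average good.

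By Hoeffding's inequality and a union bound, more than half of the averages are good for every $x$, except with probability $ne^{-J/8}\le\delta/2$. The ball selected in step 3 then has radius at most $2s$ and contains a good average. Hence
$$\|\widetilde K-K\widehat Q\|_{2,\infty}=\max_x|\hat\mu_x-\mu_x|\le3t\sqrt{18\kappa r}.\tag{4}$$
The right side is at most $18t\sqrt{\kappa\ell(t)}$. Combining this with (3) and $\kappa\ge1$ proves the proposition. ∎

### C.2 Proofs of Theorem 1(a) and Corollary 1

The matrix $K_k$ is a stochastic matrix times $P$, so its entries are at most $2/n$. By Theorem 3 and Lemma 1(c), $\ell(t)\le\min\{4t^{-2\theta},n\}$ for $t\le1$. Apply Proposition 1 with $\delta=1/n$ and batches of size $\lfloor Z/2\rfloor$. If $Z$ is too small for the proposition, output $\Pi$. Its error is at most $1$, while $\Delta(Z/\log n)$ is then bounded below by a universal constant. This proves Theorem 1(a).

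For the corollary, the subspace argument applied to $K_{k-1}$ gives $r\le d+1$ and
$$\|K_k(I-\widehat Q)\|_{2,\infty}\le\|P\|_{2,\infty}\,\|K_{k-1}(I-\widehat Q)\|\le3\sqrt2\,t.$$
Use this in place of (3). The bound (4) is unchanged. ∎

## Appendix D: Lower Bounds for Low-Rank Chains

The classes $\mathcal P_{n,d}$ increase with $d$. Replacing $d$ by $\min\{d,k\}$, we may therefore assume $d\le k$, so that $\theta=d/k$. In this appendix, $c$ and $C$ denote positive constants depending only on $d,k,\gamma$.

### D.1 An extremal matrix

Choose a real monic polynomial $p$ of degree $d$ that divides $z^k-1$ or $z^k+1$. For odd $d$, take the root $1$ and $(d-1)/2$ conjugate pairs of roots of $z^k-1$. For even $d$, take $d/2$ conjugate pairs of roots of $z^k+1$.

For $0<\rho\le1/d$, write $\rho^dp(z/\rho)=z^d+\sum_{j<d}c_jz^j$. Then
$$|c_0|=\rho^d,\qquad|c_j|\le\binom dj\rho^{d-j}\le\frac1{(d-j)!}.$$
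Let $T$ be the companion matrix of this polynomial:
$$(Tv)_i=v_{i+1}\quad(i<d),\qquad(Tv)_d=-\sum_{j<d}c_jv_{j+1}.$$
Its entries have modulus at most $1$. Its absolute row and column sums are at most $2$, so $\|T\|\le2$.

The Cayley–Hamilton theorem gives $T^k=\pm\rho^kI$. Also $Te_1=-c_0e_d$ and $\|T^{-1}\|\le\|T\|^{d-1}/|\det T|$. Therefore
$$T^k=\pm\rho^kI,\qquad T^{k-1}e_d=\pm\rho^{k-d}e_1,\qquad\|T^{k-1}\|\le2^{d-1}\rho^{k-d}.\tag{5}$$

### D.2 The chain

Let $q=\lfloor n/(2d+2)\rfloor$, $q_0=\lceil q\rho^{2d}\rceil$ and $h=2q/n$. For $n\ge2d+2$ we have $1/(2d+2)\le h\le1$.

Choose functions $b_0,b_1,\dots,b_d$ with disjoint supports. The support of $b_0$ consists of $q_0$ pairs of states, which we call exceptional. Each other support consists of $q$ pairs. On each of its pairs, a function takes the values $+1$ and $-1$ in some order. For $\alpha\in(0,1]$, define
$$nP(x,y)=1+\frac14\Big(\sum_{i,j=1}^dT_{ij}b_i(x)b_j(y)+\alpha\,b_0(x)b_1(y)\Big).$$
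At most one term in the bracket is non-zero, so the entries of $P$ lie in $[3/(4n),5/(4n)]$. Each $b_i$ has mean zero, so $P$ is doubly stochastic.

Put $\beta=h/4$, and define
$$Av=\sum_{i=1}^d(Tv)_ib_i+\alpha v_1b_0,\qquad Bf=\big(\langle b_j,f\rangle/h\big)_{j=1}^d.$$
Then $P=\Pi+\beta AB$ and $BA=T$. Thus $P\in\mathcal P_{n,d}$, and
$$P^i=\Pi+\beta^iAT^{i-1}B\qquad(i\ge1).\tag{6}$$
The ordinary rows of $P^k$ therefore depend on $T^k$, and the exceptional rows depend on $T^{k-1}$.

### D.3 Proof of Theorem 4(b)

The upper bounds follow from part (a). For $k\ge2d$, the lower bound is $\xi(K_k)\ge\sum_i\sigma_i\ge1$.

Otherwise take $\alpha=1$ and $\rho=n^{-1/(2d)}$, so that $q_0=1$. By (5) and (6),
$$P^kb_d=\pm\beta^k\rho^{k-d}(b_0-c_0b_d).$$
The function $b_0-c_0b_d$ has supremum norm $1$ and squared norm $2/n+h\rho^{2d}\le3/n$. Since $\|b_d\|\le1$, Lemma 1(b) gives
$$\xi(P^k)\ge\beta^k\rho^{k-d}\sqrt{n/3}\ge c\,n^{1-k/(2d)}.$$
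We conclude by (1). ∎

### D.4 Proof of Theorem 1(b)

Let $W=(I-\gamma\beta T)^{-1}$, which has norm at most $2$. Let $a=(1-\gamma)\beta^k/h\in[c,1]$. Summing (6) gives
$$nK_k(x,y)=1+a\sum_{i,j}(T^kW)_{ij}b_i(x)b_j(y)+a\alpha\,b_0(x)\sum_j(T^{k-1}W)_{1j}b_j(y).$$
By (5), $|nK_k(x,y)-1|$ is at most $C\rho^k$ in ordinary rows and at most $C\alpha\rho^{k-d}$ in exceptional rows.

For exceptional $x$ and for $y$ in the support of $b_d$, we have
$$nK_k(x,y)=1+\eta\,b_0(x)b_d(y),\qquad\eta=a\alpha(T^{k-1}W)_{1d}.$$
Since $T^{k-1}W=T^{k-1}+\gamma\beta T^kW$, (5) gives
$$|\eta|\ge a\alpha\big(\rho^{k-d}-\rho^k/2\big)\ge a\alpha\rho^{k-d}/2.\tag{7}$$

**Separation.** Keep everything fixed except the orientations $\omega\in\{\pm1\}^q$ of the pairs of $b_d$. The number $\eta$ does not depend on $\omega$. A Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of the cube. So there is a set $\Omega$ of at least $e^{q/8}$ orientations at pairwise distance at least $q/4$. For distinct elements of $\Omega$, the two matrices $K_k$ differ by at least $h|\eta|/2$ in absolute row sum, in every exceptional row.

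**Information.** Compare the law of the data with that of independent uniform draws. Bound the KL divergence of each draw by its $\chi^2$ divergence. Since $q_0\le1+n\rho^{2d}$, the total is at most
$$CZ\big(n\rho^{2k}+q_0\alpha^2\rho^{2(k-d)}\big)\le CZ\big(2n\rho^{2k}+\alpha^2\rho^{2(k-d)}\big).$$
For a small constant $u\le1/d$, choose $\rho$ and $\alpha$ by
$$\rho=uZ^{-1/(2k)},\qquad\alpha\rho^{k-d}=\min\big\{\rho^{k-d},\ u\sqrt{n/Z}\big\}.$$
The divergence is then at most $3Cu^2n$, which is at most $q/32$ for small enough $u$. This also bounds the mutual information between the data and a uniform $\omega\in\Omega$. By Fano's inequality, for large $n$ any guess of $\omega$ is wrong with probability at least
$$1-\frac{q/32+\log2}{q/8}\ge\frac12.$$

**Conclusion.** Suppose fewer than $q_0$ rows of $\widetilde K$ have error at least $h|\eta|/4$. Then more than half of the $2q_0$ exceptional rows have error below $h|\eta|/4$. By separation, at most one $\omega\in\Omega$ can have this property, so $\widetilde K$ identifies $\omega$.

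Hence for some $\omega$, with probability at least $1/2$, at least $q_0\ge cnZ^{-\theta}$ rows have error at least $h|\eta|/4$. By (7), this error is at least $c\Delta(Z)$. ∎

## Appendix E: Locally Mixing Chains

### E.1 Proof of Theorem 5(a)

Let $T=P^\tau$, with singular values $\sigma_i\le1$. They satisfy $\sum_i\sigma_i^2\le\|T\|_{2,\infty}^2\le\kappa$. By Lemma 1(d) it suffices to bound $\xi(T^m)$. Since $(T^mf)(x)^2\le\kappa\|T^{m-1}f\|^2$, Theorem 2 shows that the leverage of $T^m$ satisfies
$$\ell(t)\le\kappa\exp\big(L_j(t)/(m-j)\big).\tag{8}$$

Horn's inequalities [17, Section 3.3] give $\prod_{i\le r}\sigma_i(T^j)\le\prod_{i\le r}\sigma_i^j$ for all $r$. The function $z\mapsto\log(1+e^{2z}/t^2)$ is increasing and convex, so weak majorization yields
$$L_j(t)\le\sum_i\log\big(1+\sigma_i^{2j}/t^2\big).\tag{9}$$

Put $u=4\kappa/(m-j)$ and $E=\kappa\,(6\kappa/(m-j))^j$. We claim that
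$$\ell(t)\le2\kappa t^{-1/2}+E/t^2\qquad(0<t\le1).\tag{10}$$
If $u\ge1$, then $E\ge\kappa$, and (10) follows from Lemma 1(c). So assume $u<1$, and let $t_0=u^{j/2}$.

*Case $t_0\le t\le1$.* If $\sigma_i^2\ge u$, the $i$th term of (9) is at most $\log(2/t^2)$. Otherwise it is at most $(\sigma_i^2/u)^j\le\sigma_i^2/u$. In both cases it is at most $(\sigma_i^2/u)\log(3/t^2)$. Summing and using (8) gives $\ell(t)\le\kappa(3/t^2)^{1/4}\le2\kappa t^{-1/2}$.

*Case $t<t_0$.* The inequality $\log(1+y^j)\le jy$ gives $L_j(t_0)\le j\kappa/u$, so $\ell(t_0)\le\kappa e^{j/4}$. By Lemma 1(c),
$$t^2\ell(t)\le t_0^2\ell(t_0)\le\kappa(e^{1/4}u)^j\le E.$$

This proves (10). Combining it with $\ell(t)\le1/\nu_{\min}$, and using $\ell(t)\le\kappa/t^2$ for $t\ge1$, we get
$$\int_0^\infty\ell(t)\,dt\le5\kappa+\int_0^\infty\min\Big\{\frac1{\nu_{\min}},\frac E{t^2}\Big\}dt=5\kappa+2\sqrt{E/\nu_{\min}}.$$
Lemma 1(b) completes the proof. ∎

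### E.2 A layered chain

Let $D=2\lfloor\kappa/4\rfloor$, an even integer between $\kappa/4$ and $\kappa/2$. Let $w\ge1$ be an integer, put $m=Dw$, and assume $2m\le n$. Let $q=\lfloor n/(2m)\rfloor\ge n/(4m)$.

We use a $w\times w$ matrix $G$ with entries in $[-1,1]$ and $(G/w)^2=\lambda^2I$. For $w=1$, take $G=1$ and $\lambda=1$. For $w\ge2$, take the scaled Hartley matrix
$$G_{aa'}=\frac{\cos(2\pi aa'/w)+\sin(2\pi aa'/w)}{\sqrt2},$$
for which $G^2=(w/2)I$ and $\lambda=(2w)^{-1/2}$.

The states are $x=(i,a,s,l)\in\mathbb Z_D\times[w]\times\{\pm1\}\times[q]$. From $x$, the chain moves to $(i-1,a',s',l')$ with probability $(1+ss'X(x,a'))/(2wq)$, where
$$X(x,a')=\begin{cases}G_{aa'}&\text{if }i\ne0,\\G_{a-1,a'}&\text{if }i=0,\ a\ge2,\\G_{wa'}\mathbf 1_{\{l=1\}}&\text{if }i=0,\ a=1.\end{cases}$$
Summing over $s'$ or over $s$ shows that $P$ is doubly stochastic. Its density with respect to the uniform measure is at most $2D$, so $\|P\|_{2,\infty}^2\le\kappa$.

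For $v\in\mathbb R^w$, let $f_{i,v}$ equal $sv_a$ on layer $i$ and zero elsewhere. Let $b$ equal $s$ on the two states $(0,1,s,1)$ and zero elsewhere. For $i\ne0$ we have $Pf_{i-1,v}=f_{i,Gv/w}$. Since $D$ is even, $(G/w)^D=\lambda^DI$. One turn around the layers therefore gives
$$P^Df_{0,e_a}=\lambda^Df_{0,e_{a+1}}\quad(a<w),\qquad P^Df_{0,e_w}=\lambda^Db.$$
Thus $P^mf_{0,e_1}=\lambda^mb$. We have $\|f_{0,e_1}\|^2=1/m$ and $\|b\|^2=1/(mq)$. Lemma 1(b) yields
$$\xi(P^m)\ge m\sqrt q\,\lambda^m\ge\tfrac14\sqrt{n\kappa}\,\lambda^m.\tag{11}$$

### E.3 Proof of Theorem 5(b)

Part (a) with $\gamma=0$ shows that
$$m^*\le m\quad\text{if}\quad j\log\frac{m-j}{6\kappa}\ge\Lambda\ \text{ for some }1\le j<m.\tag{12}$$
Recall that $\xi(P^m)$ is non-increasing in $m$. Since $n\ge600\kappa$, (11) with $w=1$ gives $m^*>\kappa/4$. For $w\ge2$ and $2Dw\le n$, it gives
$$m^*>Dw\quad\text{if}\quad Dw\log(2w)<\Lambda-\log576.\tag{13}$$

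Let $y=\Lambda/\kappa$. For the upper bound, apply (12) with $m=2j$ and $j=\lceil C\kappa(1+y/\log(2+y))\rceil$, where $C$ is a large universal constant. For the lower bound, $m^*>\kappa/4$ suffices when $y$ is below a large universal constant. For larger $y$, take $w=\lfloor y/(2\log y)\rfloor$. Then $Dw\log(2w)\le\Lambda/4$, so (13) gives $m^*\gtrsim\Lambda/\log y$.

Finally, fix $\kappa$ and $\varepsilon\in(0,1)$, and let $n\to\infty$. Condition (12) eventually holds with $j=\lceil(1+\varepsilon)\Lambda/\log\Lambda\rceil$ and $m-j=\lceil\varepsilon j\rceil$. Condition (13) eventually holds with $w=\lfloor(1-\varepsilon)\Lambda/(D\log\Lambda)\rfloor$. As $\varepsilon$ is arbitrary, $m^*\sim\Lambda/\log\Lambda\sim\log n/\log\log n$. ∎
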